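# Counting Neuron Blocks for Classification with Zero-Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Four blocks of ReLU neurons solve XOR on Gaussian inputs, although the classes have no margin. Braun and Imaizumi (2026) analyze stochastic gradient descent through these blocks and propose extending the method to richer decision boundaries. We determine how far a description by finitely many blocks can go. Let the label be any Boolean function of the signs of $k$ Gaussian coordinates, with threshold degree $D$. We show that the width a two-layer network needs for error $\epsilon$, with unrestricted weights, is governed by a power of $\log(1/\epsilon)$. Up to an iterated logarithm, the exponent is $D-1$ for odd $D$. For even $D$ it lies between $D-2$ and $D$, and both ends occur. In particular, the parity of four signs needs $\Theta(\log^2(1/\epsilon))$ neurons. We also characterize exactly the labels for which bounded width suffices. Finally, we show that on the parity of four signs, gradient flow from vanishing initialization forms sixteen balanced, growing blocks whose output is zero on exactly one third of the inputs.

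## 1 Introduction

Many analyses of feature learning reduce a wide network to a few groups of aligned neurons. For Boolean inputs, a small network to aim for always exists, since $2^k$ neurons represent any function of $k$ bits. Studies of XOR and sparse parity exploit small solutions of this kind (Barak et al., 2022; Glasgow, 2024; Kou et al., 2024).

Without a margin, a small target network need not exist. Braun and Imaizumi (2026) treat a case where it does. For Gaussian inputs and labels $-\operatorname{sgn}(x_1x_2)$, the four-neuron network $|x_1-x_2|-|x_1+x_2|$ is almost surely correct. They show that stochastic gradient descent (SGD) tracks growing multiples of this *oracle network*, and deduce that the loss becomes small. They leave richer boundaries as a direction for future work.

We study the most direct extension of their problem,
$$
f^*(x)=h(\operatorname{sgn}x_1,\dots,\operatorname{sgn}x_k),\qquad x\sim\mathcal N(0,I_d),
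$$
where $h$ is an arbitrary Boolean function. The boundary still consists of pieces of coordinate hyperplanes. The difficulty is that, without a margin, the coordinates occur at all relative scales, and a neuron can make several signs interact only at the scales to which its weights are tuned. Our contributions are:

- **Width and threshold degree.** We bound the required width from both sides for every $h$. The exponents match for all $h$ of odd threshold degree and for all parities. Neither exponent can be improved in terms of the degree alone.
- **The reach of finitely many blocks.** We give an exact criterion for the width to stay bounded as the error vanishes. When it fails, no oracle with a bounded number of blocks can explain a vanishing loss.
- **Blocks that grow without learning.** For the parity of four signs, we prove alignment, balance and unbounded growth of the blocks in the small-initialization limit. The loss nevertheless tends to one third of its initial value.

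### 1.1 Related Work

**Limits of one hidden layer.** The closest result we know is Example 2.2 of Liu and Yang (2026). It shows that no network with one hidden layer exactly separates two unbounded sets labelled by the parity of three signs. Their argument uses the behavior of the network at infinity and gives no rate. Depth separations such as Eldan and Shamir (2016), Bortolotto et al. (2026) and arXiv:2612.41251 concern approximation of function values. Here only the sign must be right, and the target stays fixed as the error tends to zero. We know of no earlier determination of the rate in this setting.

**Threshold circuits.** Threshold degree goes back to Minsky and Papert (1969), and Krause and Pudlák (1997) turned it into lower bounds on circuit size. Our random rescaling is an analogue of the random restrictions applied to threshold and ReLU gates by Impagliazzo et al. (1997), Kane and Williams (2016), and Mukherjee and Basu (2017). Geometrically spaced parameters are the idea behind Newman's (1964) rational approximation of $|x|$. The planar region used in our construction was studied by Passare (2008).

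**Early alignment.** Maennel et al. (2018) showed that small initialization concentrates neurons on a few directions, and Boursier and Flammarion (2025) showed that this can harm training. Theorem 4 is an instance of this mechanism, in the mean-field formulation of Chizat and Bach (2018). Theorem 1 shows that no other finite set of directions would remove the obstruction.

### 1.2 Notations

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if both directions hold. Constants $c,C>0$ may change between lines. In Theorems 1–3 they depend only on $h$. Throughout, $\epsilon$ is small enough in terms of $h$, and
$$\lambda=\log(1/\epsilon).$$
The iterated logarithm $\log^*\lambda$ is the number of applications of $\log$ needed to bring $\lambda$ to at most $1$. We set $\operatorname{sgn}0=0$ and $\chi(s)=\prod_is_i$, and write $\circ$ for the coordinatewise product. Index $0$ is reserved for a constant coordinate, so $x_0=s_0=t_0=1$.

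## 2 Statistical Framework

**Data generation.** Fix a nonconstant $h:\{\pm1\}^k\to\{\pm1\}$ and $d\ge k$. The input is $x\sim\mathcal N(0,I_d)$ and the label is $y=f^*(x)$. A polynomial $p$ *sign-represents* $h$ if $h(s)p(s)>0$ for all $s$. The *threshold degree* of $h$ is the least degree of such a polynomial. The parity $h=\chi$ has threshold degree $k$, because it is orthogonal to all polynomials of lower degree.

**Model.** With $\sigma$ the ReLU, a network of width $m$ is
$$f(x)=\sum_{i=1}^m a_i\,\sigma(w_i^\top x+b_i).$$
The weights are unrestricted. Allowing biases only strengthens the lower bounds. With the logistic loss $\ell(u)=2\log(1+e^{-u})$, let
$$\operatorname{err}(f)=\mathbb P(yf(x)\le0),\qquad L(f)=\mathbb E\,\ell(yf(x))\ge\operatorname{err}(f).$$
We denote by $W_h(\epsilon)$ the least width of a network with $\operatorname{err}(f)\le\epsilon$. A block of aligned neurons acts as one neuron, so $W_h$ also counts the blocks of an oracle.

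**Initialization and training.** These are used only in Theorem 4. As in Braun and Imaizumi (2026), there are no biases, $w$ starts uniform on the sphere of radius $\theta$, and $a$ starts at $\pm\theta$ with an independent fair sign. We consider the population gradient flow at infinite width:
$$
f_t(x)=\mathbb E_{(w,a)}[a_t\sigma(w_t^\top x)],\qquad
\dot w=a\,\mathbb E_x[r_t\,\sigma'(w^\top x)x],\qquad
\dot a=\mathbb E_x[r_t\,\sigma(w^\top x)],
$$
where $r_t=y-\tanh(f_t(x)/2)$. The flow preserves $|a|=\|w\|$. A neuron has *mass* $a^2$ and *position* $(\operatorname{sgn}a,\,w/\|w\|)$.

## 3 Main Results

**Theorem 1.** *If $h$ has threshold degree $D$, then*
$$
\lambda^{2\lfloor (D-1)/2\rfloor}\ \lesssim\ W_h(\epsilon)\ \lesssim\ \lambda^{2\lfloor D/2\rfloor}\log^*\lambda .
$$
*The upper bound is achieved with $L(f)\le\epsilon$, and without biases if $h(-s)=h(s)$ for all $s$.*

For odd $D$ both exponents equal $D-1$. For even $D$, each of them is attained.

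**Theorem 2.**

*(a) For the parity of $k\ge3$ signs,*
$$\lambda^{2\lfloor (k-1)/2\rfloor}\lesssim W_h(\epsilon)\lesssim\lambda^{2\lfloor (k-1)/2\rfloor}\log^*\lambda .$$
*For $k=3,4$ we have $W_h(\epsilon)\asymp\lambda^2$. For even $k$, no biases are needed.*

*(b) Let $D\ge2$ be even, and let $h$ be the majority of $3^{4D+4}$ parities on disjoint sets of $D$ signs. Then $h$ has threshold degree $D$, and $W_h(\epsilon)\gtrsim\lambda^D$.*

**Remark 1 (Role of margin and depth).** On Boolean inputs, $\sum_sh(s)\sigma(s^\top x-k+1)$ equals $h$. Feeding steep ramp functions of the Gaussian coordinates into this network gives arbitrarily small error with two hidden layers of bounded size. The growth in Theorem 1 therefore comes from combining zero margin with a single hidden layer.

By Theorem 2(b), threshold degree two does not guarantee bounded width. The exact criterion is as follows.

**Definition 1 (XOR list).** The function $h$ is an *XOR list* if there are $p_1,\dots,p_R$, each of the form $s_i\beta(s)$ with $0\le i\le k$ and $\beta$ affine, such that $h(s)$ is always the sign of the first nonzero number among $p_1(s),\dots,p_R(s)$.

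**Theorem 3.** *If $h$ is an XOR list, then $W_h(\epsilon)\le4(k+1)^2$ for all $\epsilon>0$. Otherwise $W_h(\epsilon)\gtrsim\lambda$.*

Braun and Imaizumi conclude their proof by showing that the trained network is within $o(1)$ of the oracle in $L^1$. Since $\ell$ is 2-Lipschitz and $L\ge\operatorname{err}$, Theorems 1 and 3 limit every argument of this form.

**Corollary 1.** *Suppose $h$ is not an XOR list. For every $b\ge1$ there is $c_b>0$, independent of $d$, such that every predictor $f$ and every oracle $f_{\rm id}$ with $b$ blocks satisfy*
$$L(f)\ge c_b-2\,\mathbb E|f-f_{\rm id}|.$$
*If $D\ge3$, one can take $c_b=\exp(-Cb^{1/\gamma})$ with $\gamma=2\lfloor(D-1)/2\rfloor$.*

The directions and masses of the blocks are arbitrary here. Our last result shows that training does meet this obstruction.

**Theorem 4.** *Let $h$ be the parity of four signs and fix $d\ge4$. There are times $T_\theta$ and an increasing function $N(t)\to\infty$ with the following property. For each $t\ge0$, as $\theta\to0$, the distribution of mass at time $T_\theta+t$ converges weakly to sixteen blocks of mass $N(t)/16$ each, located at*
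$$\mathcal Z=\{(-\chi(s),\,s/2):s\in\{\pm1\}^4\},$$
*where $s/2$ is padded with zeros. Moreover,*
$$\lim_{t\to\infty}\ \lim_{\theta\to0}\ L(f_{T_\theta+t})=\tfrac13\,\ell(0).$$

**Remark 2 (Comparison with Boolean parity).** The same sixteen blocks classify all Boolean inputs correctly, with a positive margin (Lemma 5).

## 4 Proof Outline

**Roadmap.** The proofs of Theorems 1–3 pass through *gated terms* $x_i\operatorname{sgn}(v^\top x)$, where $0\le i\le k$ and $v=(v_0,\dots,v_k)\ne0$. Each costs at most four neurons, because
$$
x_i\operatorname{sgn}(v^\top x)=\delta^{-1}\big(|v^\top x+\delta x_i|-|v^\top x|\big)\quad\text{if }|v^\top x|>\delta|x_i|. \tag{4.1}
$$
The right side is always bounded by $|x_i|$ in absolute value, and the exceptional set has vanishing probability as $\delta\to0$. For the lower bounds, we find scales at which every gate reads only a few coordinates. For the upper bounds, we place a few gates at every scale.

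### 4.1 Lower bounds: gates become sparse

**Lemma 1 (Sparse normal form).** *Fix $j\ge1$ and a finite set $A\subset\mathbb R\setminus\{0\}$. There is $c=c(j,k,A)>0$ with the following property. If $\epsilon\le c$ and $W_h(\epsilon)\le c\lambda^j$, then some linear combination $F$ of gated terms $t_i\operatorname{sgn}(v^\top t)$, in which each $v$ has at most $j$ nonzero entries, satisfies*
$$h(\operatorname{sgn}t)\,F(t)>0\qquad\text{for all }t\in A^k.$$

*Proof idea.* Rescale the coordinates by independent log-uniform factors. A given gate is then decided by its $j$ largest terms, except with probability $O(\lambda^{-j})$. The proof is in Appendix B.1.

### 4.2 Upper bounds: covering all scales

**Lemma 2 (Odd parities from gates).** *Fix an odd $n\ge3$ and $\eta>0$. For every $H\ge3$ there is a function $P(x)=\sum_{i\le M}c_i\operatorname{sgn}(v_i^\top x)$ on $\mathbb R^n$, with $M\lesssim H^{n-1}\log^*H$ and $|c_i|\lesssim1$, such that*
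$$|P(x)-\chi(\operatorname{sgn}x)|\le\eta\qquad\text{whenever all }|x_l|\in[e^{-H},e^H].$$
*For $n=3$, the weaker conclusion $\chi(\operatorname{sgn}x)P(x)\ge1$ can be obtained with $M\lesssim H^2$.*

*Proof idea.* An odd parity is an exact integral of gates over all relative scales. When we discretize it, gates tuned to distant scales leave errors on thin slabs. We perturb the grid so that no point lies in many slabs. The proof is in Appendix C.

**Lemma 3.** *Suppose that, for some $0\le i\le k$, the function $s_ih(s)$ is sign-represented by a multilinear polynomial $p$ in $s_0,\dots,s_k$ whose monomials have odd degree at most $n$. Then a network of width $O(\lambda^{n-1}\log^*\lambda)$ has $L(f)\le\epsilon$. It has no biases if $i\ne0$ and $s_0$ does not occur in $p$.*

*Proof.* Scale $p$ so that $|p|\ge2$, and put $H=8\lambda$. Monomials of degree one are already gates. Replace the others using Lemma 2, with $\eta$ the reciprocal of the sum of the absolute coefficients of $p$. The resulting function $P$ satisfies $y\,x_iP(x)\ge|x_i|$ when $|x_1|,\dots,|x_k|\in[e^{-H},e^H]$. This event fails with probability $O(e^{-H})$, and $|P|\lesssim H^n$ everywhere. By Cauchy–Schwarz,
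$$L(\epsilon^{-2}x_iP)\lesssim\mathbb E\,\ell(\epsilon^{-2}|x_i|)+\epsilon^{-2}H^ne^{-H/2}\lesssim\epsilon^2\lambda^n .$$
Now apply (4.1) to each gate, with $\delta$ small, and use dominated convergence. ∎

### 4.3 Conclusion: Proof of Theorems 1 and 2(a)

**Lower bound.** It is trivial for $D\le2$. Otherwise let $j=2\lfloor(D-1)/2\rfloor$, the largest even integer below $D$, and take $A=\{\pm1\}$ in Lemma 1. With $t_0$ regarded as a variable, each gate is an odd function of at most $j$ signs. Its monomials have odd degree, hence degree at most $j-1$. Thus $F$ would sign-represent $h$ with degree at most $j<D$, which is impossible. Therefore $W_h(\epsilon)>c\lambda^j$.

**Upper bound.** Take a sign-representation of degree $D$ and multiply its even monomials by $s_0$. Lemma 3 applies with $i=0$ and $n=2\lfloor D/2\rfloor+1$. If $h(-s)=h(s)$, the even part $p$ of the polynomial also sign-represents $h$, so $D$ is even. Lemma 3 then applies to $s_1p$ with $i=1$ and $n=D+1$, and uses no biases.

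**Parities.** For odd $k$, use Theorem 1. For even $k$, apply Lemma 3 with $i=1$ and $p=s_2\cdots s_k$. When $k=3$ or $4$, the polynomial is a single cubic monomial. The last statement of Lemma 2 then suffices in the proof of Lemma 3 and removes the factor $\log^*\lambda$. ∎

Theorems 2(b) and 3 are proved in Appendices B.2 and B.3.

### 4.4 Block dynamics for four signs

Theorem 4 rests on two lemmas about the parity of four signs, proved with it in Appendix D. The first identifies the directions selected while the network is small.

**Lemma 4 (Selected directions).** *On $\{\pm1\}\times\mathbb S^{d-1}$, let $G^*(\varsigma,\omega)=\varsigma\,\mathbb E[y\sigma(\omega^\top x)]$. Then $G^*$ equals a constant $g^*>0$ on $\mathcal Z$, is $C^2$ near $\mathcal Z$, and satisfies $G^*\le g^*-c\operatorname{dist}(\cdot,\mathcal Z)^2$. Distances are taken between positions with the same sign $\varsigma$.*

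The second describes the resulting oracle. Write $z=(x_1,\dots,x_4)$.

**Lemma 5 (The silent third).** *The function $\Phi(x)=-\sum_s\chi(s)\sigma(s^\top z)$ satisfies $y\Phi\ge0$ and $\mathbb P(\Phi=0)=1/3$. For $z\in\{\pm1\}^4$ we have $y\Phi=4$.*

## 5 Discussion

Among labels determined by coordinate signs, an oracle with a bounded number of blocks can yield vanishing loss only for XOR lists. For a parity of even order $k$, any training run that reaches loss $t^{-\alpha}$ at time $t$, with $\alpha>0$, must by then use $\Omega(\log^{k-2}t)$ distinct neurons. A block analysis of higher parities must therefore allow new blocks to keep appearing.

Several questions remain. We do not know whether the factor $\log^*\lambda$ is necessary, nor the exponent of every individual function of even degree. We have not shown that SGD finds our constructions. Finally, Theorem 4 concerns infinite width and takes $\theta\to0$ first. At fixed $\theta$, the flow may leave the sixteen blocks at a later time.

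# Supplementary Materials

## A Preliminary Lemmas

For $a,b,t>0$,
$$
\sum_{s_1,s_2=\pm1}s_1s_2\operatorname{sgn}(t+s_1a+s_2b)=\operatorname{sgn}(t-a-b)-\operatorname{sgn}(t-|a-b|). \tag{A.1}
$$
The right side is nonpositive. It equals $-2$ for $t\in(|a-b|,a+b)$ and vanishes outside the closure of this interval. The left side is odd in $t$.

Let $n=r+1\ge3$ be odd, and define
$$K_n(u)=\sum_{s\in\{\pm1\}^n}\chi(s)\operatorname{sgn}(s^\top u).$$
This function is odd in each coordinate and invariant under positive scaling. For $v\in\mathbb R^r$, write $|v|$ for the sup norm and set
$$u(v)=(e^{v_1},\dots,e^{v_r},1),\qquad \phi(v)=K_n(u(v)),\qquad \varrho(v)=\min_s\frac{|s^\top u(v)|}{\|u(v)\|_\infty}.$$
The function $\varrho$ is Lipschitz, since $v\mapsto u(v)/\|u(v)\|_\infty$ is.

**Lemma 6.** *With constants depending only on $n$:*

1. *If $\phi(v)\ne0$, then $\varrho(v)\le2e^{-|v|}$.*
2. *For every axis-parallel cube $Q$ of side $\rho\le1$ and every $\delta>0$, the set $\{v\in Q:\varrho(v)\le\delta\}$ has volume at most $C\delta\rho^{r-1}$.*
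3. *The function $\phi$ is integrable, and $\int\phi\ne0$.*

*Proof.* (1) Pair the sign vectors that differ only at the smallest coordinate of $u=u(v)$. If some pair does not cancel, then $|s^\top u|\le2\min_iu_i$ for its members. Since $u_n=1$, we have $\min_iu_i\le e^{-|v|}\max_iu_i$.

(2) We may assume that $\delta\le1/2$ and that $\varrho\le1/2$ at some point of $Q$. There, at least two coordinates of $u$ are at least $\|u\|_\infty/(2n)$, and one of them has index $i\le r$. Throughout $Q$, both $u_i$ and $\|u\|_\infty$ are within constant factors of one fixed number. Along direction $i$, each $s^\top u$ is monotone with derivative $\pm u_i$. So the set meets each such line in length at most $C\delta$.

(3) Integrability follows from $|\phi|\le2^n$, (1) and (2), by summing over unit cubes. Let $\mathcal A$ be the area of
$$\{(v_1,v_2):|e^{v_1}-e^{v_2}|<1<e^{v_1}+e^{v_2}\}.$$
It is positive, and it is finite by the case $n=3$. Replacing $1$ by $|t|>0$ only translates the region. Hence, by (A.1),
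$$\iint K_n(e^{v_1},e^{v_2},u')\,dv_1dv_2=-2\mathcal A\,K_{n-2}(u').$$
Since $K_1(1)=2$, Fubini's theorem gives $\int\phi=2(-2\mathcal A)^{r/2}$. ∎

We also use the local lemma of Erdős and Lovász (1975). Suppose each of finitely many events has probability at most $p$ and is mutually independent of all but at most $\Delta\ge1$ of the others. If $4p\Delta\le1$, then with positive probability none of them occurs.

## B Analysis of the Lower Bounds

### B.1 Proof of Lemma 1

Let $f$ have width $m\le c\lambda^j$ and error at most $\epsilon$. Fix $x_{k+1},\dots,x_d$ so that the conditional error is at most $\epsilon$, and absorb them into the biases. Each neuron is now $\sigma(\sum_{i=0}^kw_ix_i)$.

Put $H=\lambda/(2k)\ge1$. Let $\log z_1,\dots,\log z_k$ be independent and uniform on $[-H,0]$, and let $z_0=1$.

**Step 1: The rescaled grid is classified correctly.** For fixed $t\in A^k$, the point $z\circ t$ has density at most $Ce^{kH}$. It lies in a fixed bounded cube, where the Gaussian density is bounded below. By a union bound over $t$, the probability that $f$ misclassifies some $z\circ t$ is at most $Ce^{kH}\epsilon=C\sqrt\epsilon$.

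**Step 2: Each gate becomes sparse.** Consider one neuron and put $u=w\circ z$. Let $\tilde u$ keep the $j$ entries of $u$ of largest absolute value and set the others to zero. We claim that
$$\mathbb P\big(\operatorname{sgn}(u^\top t)\ne\operatorname{sgn}(\tilde u^\top t)\text{ for some }t\in A^k\big)\le CH^{-j}. \tag{B.1}$$
This is trivial if $w$ has at most $j$ nonzero entries. Otherwise, take a union bound over $t$ and over the indices $i_1,\dots,i_{j+1}$ of the $j+1$ largest entries, listed in decreasing order. For fixed indices, put $v_a=\log|u_{i_a}/u_{i_{j+1}}|$ for $a\le j$.

The vector $v$ has density at most $H^{-j}$. If $0\notin\{i_1,\dots,i_j\}$, this follows by conditioning on $z_{i_{j+1}}$. Otherwise $v$ is a volume-preserving affine image of the $j$ variables $\log z_{i_a}$ with $i_a\ne0$, $a\le j+1$.

If these are the leading indices and the two signs differ, then
$$v_1\ge\dots\ge v_j\ge0,\qquad\Big|\sum_{a\le j}\operatorname{sgn}(w_{i_a})\,t_{i_a}e^{v_a}\Big|\le C.$$
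Given $v_2,\dots,v_j$, the number $e^{v_1}$ lies in an interval of bounded length and is at least $e^{v_2}$. Thus $v_1$ lies in a set of length at most $Ce^{-v_2}$, where we read $v_2=0$ if $j=1$. The integral of $e^{-v_2}$ over $v_2\ge\dots\ge v_j\ge0$ equals $1$. This proves (B.1).

**Step 3: Conclusion.** For small $c$ we have $C\sqrt\epsilon+CmH^{-j}<1$, so some $z$ avoids all these events. For this $z$ and all $t\in A^k$, every neuron satisfies
$$\sigma(u^\top t)=\tfrac12(u^\top t)\big(\operatorname{sgn}t_0+\operatorname{sgn}(\tilde u^\top t)\big).$$
Hence $f(z\circ t)$ agrees on $A^k$ with a function $F$ of the required form. ∎

### B.2 Proof of Theorem 2(b)

Put $q=3^D$ and $n=81q^4$. Let $S_1,\dots,S_n$ be the disjoint sets and $\chi_1,\dots,\chi_n$ their parities. The polynomial $\sum_a\chi_a$ sign-represents $h$. Fixing the other signs so that $\chi_2+\dots+\chi_n=0$ leaves $\chi_1$, so the threshold degree is exactly $D$.

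Apply Lemma 1 with $j=D$ and $A=\{\pm1,\pm2,\pm4\}$. It suffices to show that $F$ cannot exist. Suppose it does. For $t$ with positive entries, let $c_a(t)$ be the coefficient of $\chi_a$ in $s\mapsto F(s\circ t)$.

**Step 1: The coefficients are nearly equal.** Let $t\in\{1,2,4\}^k$. As in Section 4.3, $F(s\circ t)$ has degree at most $D$ in $s$. Its average over all $s$ with $(\chi_a(s))_a=\xi$ is therefore a constant plus $\sum_ac_a\xi_a$. Comparing $\xi$ with $-\xi$ gives $\sum_ac_a\xi_a>0$ whenever $\sum_a\xi_a>0$. Choose $\xi_a=1$ on the $(n+1)/2$ smallest coefficients and $\xi_a=-1$ on the rest. With $\bar c(t)$ their median, we get
$$\sum_a|c_a(t)-\bar c(t)|<\bar c(t). \tag{B.2}$$

**Step 2: Each coefficient is a sum of homogeneous terms.** Consider a term $t_i\operatorname{sgn}(v^\top t)$, where $v$ has support $T$ and $|T|\le D$. It contributes to $c_a$ only if $S_a\subseteq T\cup\{i\}$. There are two cases.

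- If $T=S_a$, the contribution vanishes unless $i\in S_a$. Indeed, for $i\notin S_a$ the term is odd under flipping all signs in $S_a$, while $\chi_a$ is even. For $i\in S_a$, the contribution depends only on $t_{S_a}$ and is homogeneous of degree one in that vector.
- If $T\ne S_a$, then $i\in S_a\setminus T$, and $T$ has at most one element outside $S_a$. The contribution is homogeneous of degree one in $t_i$. It depends on $t_{S_a}$ and at most one other coordinate.

For a function $g$ of $D$ positive variables, let $\tau_i$ be the operator that doubles the $i$th argument, and let $\tau_*$ double all arguments. Define $\nu$ on $\Omega=\{1,2,4\}^D$ by
$$\frac1q\sum_{\omega\in\Omega}\nu(\omega)g(\omega)=\Big[(2-\tau_*)\prod_{i=1}^D(2-\tau_i)\,g\Big](1,\dots,1).$$
Then $\nu$ has mean $1$, and $|\nu|\le3q^2$. The operators commute, so this functional annihilates both kinds of contribution when the other coordinates are held fixed. Consequently, if $t_{S_1},\dots,t_{S_n}$ are uniform on $\Omega$ and pairwise independent, then
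$$\mathbb E\sum_a\nu(t_{S_a})\,c_a(t)=0. \tag{B.3}$$

**Step 3: A balanced pairwise independent law.** Draw $\omega_*\in\Omega$ and $\zeta\in\{\pm1\}$ independently and uniformly. Set
$$n_\omega=n/q+\zeta\sqrt n\,\big(\mathbf 1\{\omega=\omega_*\}-1/q\big).$$
These are positive integers with sum $n$. Let $(t_{S_a})_a$ be a uniformly random arrangement of $n_\omega$ copies of each $\omega$. The counts have the same means and covariances as a uniform multinomial vector. Hence, for $a\ne b$,
$$\mathbb P(t_{S_a}=\omega,\ t_{S_b}=\omega')=\frac{\mathbb E[n_\omega(n_{\omega'}-\mathbf 1\{\omega=\omega'\})]}{n(n-1)}=\frac1{q^2},$$
so (B.3) holds. On the other hand, every outcome satisfies
$$\sum_a\nu(t_{S_a})=n+\zeta\sqrt n\,(\nu(\omega_*)-1)\ge9q^2(6q^2-1)>3q^2.$$
By (B.2), every outcome then satisfies
$$\sum_a\nu(t_{S_a})c_a(t)\ge\bar c(t)\Big(\sum_a\nu(t_{S_a})-3q^2\Big)>0.$$
This contradicts (B.3). ∎

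### B.3 Proof of Theorem 3

Suppose $h$ is an XOR list with entries $p_l=s_{i_l}\beta_l$. For almost every $x$, the function
$$\sum_l\kappa^l\,x_{i_l}\beta_l(\operatorname{sgn}x)$$
has sign $y$ once $\kappa>0$ is small enough. Its error therefore tends to zero with $\kappa$. It is a combination of the $(k+1)^2$ terms $x_i\operatorname{sgn}x_{i'}$, so (4.1) gives the stated width.

Suppose $h$ is not an XOR list. Then the greedy construction of a list must get stuck. That is, there is a nonempty $U\subseteq\{\pm1\}^k$ such that every $p=s_i\beta$ with $hp\ge0$ on $U$ vanishes on $U$. For each $i$, the restrictions of these functions to $U$ form a finite-dimensional space. Compactness of its unit sphere gives $K\ge1$ such that, for all such $p$,
$$\sum_{s\in U}(hp)_+(s)\le K\sum_{s\in U}(hp)_-(s). \tag{B.4}$$

Apply Lemma 1 with $j=1$ and $A=\{\pm K^{-1},\pm1,\pm K\}$. If $F$ exists, it has the form $F(t)=\sum_{i=0}^k|t_i|\,p_i(\operatorname{sgn}t)$ with $p_i=s_i\beta_i$. Given $s\in U$, choose $t$ with signs $s$, and with $|t_i|$ proportional to $K$ when $h(s)p_i(s)<0$ and to $1$ otherwise. Normalizing to $t_0=1$ puts $t$ in $A^k$. Thus
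$$\sum_i(hp_i)_+(s)>K\sum_i(hp_i)_-(s).$$
Summing over $s\in U$ contradicts (B.4). Hence $W_h(\epsilon)>c\lambda$. ∎

## C Analysis of the Construction: Proof of Lemma 2

We use the notation of Appendix A. For $x$ as in the lemma, put $v_i=\log|x_i/x_n|$, so that $|v|\le2H$. For every $p\in\mathbb R^r$,
$$K_n(u(p)\circ x)=\chi(\operatorname{sgn}x)\,\phi(v+p), \tag{C.1}$$
and the left side is a signed sum of $2^n$ gates.

For $n=3$, (A.1) shows that $\phi\le0$ everywhere and that $\phi(v)=-4$ for $|v|\le1/4$. Summing the negative of (C.1) over $p\in\frac12\mathbb Z^2$ with $|p|\le2H+1$ proves the last statement of the lemma.

For the first statement, we construct an integer $\mu\lesssim(\log^*H)^{1/r}$ and a family $\mathcal P$ of $O((\mu H)^r)$ points such that
$$\sup_{|v|\le2H}\Big|\mu^{-r}\sum_{p\in\mathcal P}\phi(v+p)-\int\phi\Big|\le\eta\Big|\int\phi\Big|. \tag{C.2}$$
Summing (C.1) over $\mathcal P$ and dividing by $\mu^r\int\phi$ then proves the lemma.

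### C.1 Perturbing the grid

Let $J_0$ be a large constant, and put $\Lambda=2H+J_0+1$. Start from the grid $\mu^{-1}\mathbb Z^r\cap[-\Lambda,\Lambda]^r$. Define
$$J_1=\mu^{1/(2r)},\qquad J_{i+1}=e^{\sqrt{J_i}}\quad(i\ge1).$$
For $\mu$ large enough, the sequence $J_0,J_1,\dots$ is increasing, and for all $i\ge1$,
$$J_{i+2}\ge e^{J_i},\qquad\sum_{l\ge1}J_{l+1}^{-1}\le\mu^{-1},\qquad\sum_{l>i}J_{l+1}^{-1}\le e^{-J_i}. \tag{C.3}$$
Let $I\ge1$ be the first index with $J_{I+1}>2\Lambda$. By (C.3), $I\lesssim\log^*H$, uniformly in $\mu$.

Put $C_0=2+\operatorname{Lip}(\varrho)$. In stage $i=1,\dots,I$, we move every point by a vector in $[0,J_{i+1}^{-1}]^r$ so that the following holds.

> $(\star_i)$ For every $v\in\mathbb R^r$, at most $r$ points $p$ satisfy both $|v+p|\le2J_{i+1}$ and $\varrho(v+p)\le C_0e^{-J_i}$.

To see that this is possible, choose the moves independently and uniformly. Call a set of $r+1$ points *bad* if, after the move, all its members satisfy both conditions for a common $v$. Only sets of diameter at most $5J_{i+1}$ can become bad.

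For a given set, $v$ ranges over a cube of side $O(J_{i+1})$. Round $v$ to a net of mesh $e^{-J_i}$, which at most doubles $C_0$. By Lemma 6(2) and independence, the set becomes bad with probability at most
$$C\,(J_{i+1}e^{J_i})^r\,(J_{i+1}e^{-J_i})^{r+1}=C\,J_{i+1}^{2r+1}e^{-J_i}.$$
By (C.3), every point stays within $1/\mu$ of its grid position, and $\mu\le J_{i+1}$. So the set shares a point with at most $C(\mu J_{i+1})^{r^2}\le CJ_{i+1}^{2r^2}$ other relevant sets. Since $J_{i+1}=e^{\sqrt{J_i}}$, the product of these two bounds is below $1/4$ for large $\mu$. The local lemma provides the required moves.

Let $\mathcal P$ consist of the final positions.

### C.2 Control of the sum

Fix $v$ with $|v|\le2H$, and split the points according to $|v+p|$.

**Near points: $|v+p|\le J_0$.** The function $\phi\,\mathbf 1_{[-J_0,J_0]^r}$ is bounded, compactly supported and continuous almost everywhere. Its translate by $-v$ is supported inside the grid, and each point has moved by at most $1/\mu$. The near points therefore give a Riemann sum that converges to $\int_{[-J_0,J_0]^r}\phi$ as $\mu\to\infty$, uniformly in $v$ and $H$.

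**Intermediate points: $J_0<|v+p|\le J_1$.** Assign to each point the grid cell of side $1/\mu$ at its original position. By Lemma 6(1), the cells of the points with $\phi(v+p)\ne0$, translated by $v$, lie in
$$\{v':J_0-1\le|v'|\le J_1+1,\ \ \varrho(v')\le Ce^{-|v'|}+C/\mu\}.$$
Apply Lemma 6(2) to unit cubes. These points contribute at most
$$C\sum_{l\ge J_0-2}l^re^{-l}+CJ_1^r/\mu\le Ce^{-J_0/2}+C\mu^{-1/2},$$
where $C$ depends only on $n$.

**Far points: $J_i<|v+p|\le J_{i+1}$ with $1\le i\le I$.** If $\phi(v+p)\ne0$, then $\varrho(v+p)\le2e^{-J_i}$. The point moved by at most $e^{-J_i}$ after stage $i$, so at that stage it satisfied both conditions in $(\star_i)$. There are thus at most $r$ such points for each $i$. The far points contribute at most $2^nrI\mu^{-r}$.

Choose $J_0$ large, and then $\mu=\lceil C'(\log^*H)^{1/r}\rceil$ with $C'$ large. Since $\phi$ is integrable, the three estimates give (C.2). ∎

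## D Analysis of the Block Dynamics

### D.1 Proof of Lemma 4

For a standard Gaussian $Z$, let
$$\psi(u)=\mathbb E\sin(u|Z|)=\sqrt{2/\pi}\,e^{-u^2/2}\int_0^ue^{v^2/2}dv.$$
This function is odd and positive on $(0,\infty)$. Its first two derivatives are bounded, and $|\psi(u)|\lesssim\min(|u|,|u|^{-1})$.

We have $|u|=\frac2\pi\int_0^\infty(1-\cos\tau u)\,\tau^{-2}d\tau$, and $y$ is orthogonal to affine functions. Writing $\omega_\perp=(\omega_5,\dots,\omega_d)$, independence of the coordinates gives
$$\mathbb E[y\sigma(\omega^\top x)]=-\frac1\pi\int_0^\infty e^{-\tau^2\|\omega_\perp\|^2/2}\prod_{i=1}^4\psi(\tau\omega_i)\,\frac{d\tau}{\tau^2}.$$
Near $\omega=s/2$, the first two derivatives of the integrand in $\omega$ are $O(\min(1,\tau^{-2}))$. Hence $G^*$ is $C^2$ there.

Put $g^*=\frac1{2\pi}\int_0^\infty\psi(\tau)^4\tau^{-2}d\tau$. The formula shows that $G^*=g^*$ on $\mathcal Z$, and that $G^*(\varsigma,\omega)$ has the sign of $-\varsigma\,\omega_1\omega_2\omega_3\omega_4$. Hölder's inequality gives
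$$|G^*(\varsigma,\omega)|\le2g^*|\omega_1\omega_2\omega_3\omega_4|^{1/4}.$$
On the sphere, the right side attains its maximum $g^*$ exactly at the points $s/2$, and these maxima are nondegenerate. The quadratic bound follows. ∎

### D.2 Proof of Lemma 5

The function $\Phi=-\frac12\sum_s\chi(s)|s^\top z|$ is odd in each coordinate of $z$, so we may assume all $z_i>0$. Let $I_{il}=(|z_i-z_l|,\,z_i+z_l)$, and set
$$\Theta(t)=\sum_{s_1,s_2}s_1s_2\,|t+s_1z_1+s_2z_2|.$$
This function is even. By (A.1), $\Theta'=-2\cdot\mathbf 1_{I_{12}}$ almost everywhere on $(0,\infty)$. Therefore
$$\Phi=\Theta(|z_3-z_4|)-\Theta(z_3+z_4)=2\operatorname{length}(I_{12}\cap I_{34})\ge0 .$$
It equals $4$ at $z=(1,1,1,1)$, and it vanishes exactly when $\|z\|_\infty\ge\|z\|_1/2$.

To compute the probability of this event, consider the three sets of unit vectors
$$V_0=\{\pm e_1,\dots,\pm e_4\},\qquad V_\pm=\{s/2:\chi(s)=\pm1\}.$$
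The event says that the maximum of $v^\top z$ over these 24 vectors is attained in $V_0$. Changing the sign of one coordinate exchanges $V_+$ and $V_-$ and preserves $V_0$. The reflection $z\mapsto z-\frac12(\mathbf 1^\top z)\mathbf 1$ exchanges $V_0$ and $V_-$ and preserves $V_+$. Both maps preserve the Gaussian law, and ties have probability zero. So the probability is $1/3$. ∎

### D.3 Proof of Theorem 4

Constants in this section may depend on $d$. Let $N_t$ be the total mass, and let $G_t(\varsigma,\omega)=\varsigma\,\mathbb E[r_t\sigma(\omega^\top x)]$. With $\nabla$ the gradient on the sphere, a neuron keeps its sign $\varsigma$ and obeys
$$\dot\omega=\nabla G_t,\qquad\tfrac{d}{dt}a^2=2a^2G_t.$$

**Regularity.** If $|e(x)|\le1+\|x\|$, the map $\omega\mapsto\mathbb E[e(x)\sigma'(\omega^\top x)x]$ is bounded and Lipschitz, uniformly in $e$. Indeed, two gates disagree with probability proportional to their angle, independently of $\|x\|$. Since $|r_t|\le2$, the functions $G_t$ and $\nabla G_t$ are uniformly bounded and Lipschitz. As $r_t$ is also Lipschitz in $f_t$, Picard iteration gives a unique global flow. Since $|r_t-y|\le N_t\|x\|$, the difference $G_t-G^*$ is $O(N_t)$ and its gradient is $O(N_t)$-Lipschitz.

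**Symmetry.** By uniqueness, the flow is invariant under permutations of $x_1,\dots,x_4$ and orthogonal maps of the other coordinates. It is also invariant under changing the sign of one of $x_1,\dots,x_4$ together with that of $a$. This group is transitive on $\mathcal Z$, and the stabilizer of a point of $\mathcal Z$ fixes no nonzero tangent vector. Hence $G_t$ takes a common value $g_t$ on $\mathcal Z$, and $\nabla G_t=0$ there.

**Phase I: Alignment.** Write $\delta$ for the distance from a position to $\mathcal Z$. By Lemma 4 and the two preceding paragraphs, there are $n_0,\delta_0>0$ such that, whenever $N_t\le n_0$,
$$g_t\ge g^*/2,\qquad c\delta^2\le g_t-G_t\le C\delta^2,\qquad \tfrac d{dt}\delta^2\le-c\delta^2\ \text{ if }\delta\le\delta_0. \tag{D.1}$$
The last inequality uses that the Hessian of $G^*$ is negative definite on $\mathcal Z$.

Let $T_\theta$ be the first time at which $N_t=n_0$, and let $M_t=\theta^2\exp(2\int_0^tg_\tau\,d\tau)$. Up to time $T_\theta$, the ratio $a_t^2/M_t$ of each neuron starts at $1$ and is nonincreasing. By (D.1), it stays above a positive constant for the fixed fraction of neurons that start with $\delta<\delta_0$. Thus $N_t\asymp M_t$. It follows that $T_\theta$ is finite, that $T_\theta\to\infty$ as $\theta\to0$, and that $M_{T_\theta}\le C$.

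Fix an initial position. As $\theta\to0$, its trajectory converges on bounded time intervals to the gradient ascent trajectory of $G^*$. There are two cases.

- If the limiting trajectory enters $\{\delta<\delta_0\}$, so does the true one for small $\theta$. Then $\delta_{T_\theta}\to0$ by (D.1).
- Otherwise $\limsup_{\theta\to0}a_t^2/M_t\le e^{-c\delta_0^2t}$ for every fixed $t$. By monotonicity of the ratio, $a_{T_\theta}^2\to0$.

By dominated convergence, $\Delta_t:=\mathbb E_{(w,a)}[a_t^2\delta_t]$ satisfies $\Delta_{T_\theta}\to0$.

**Phase II: Block growth.** The field $\nabla G_t$ is uniformly Lipschitz and vanishes on $\mathcal Z$, and $G_t$ is bounded. Hence $\Delta_{T_\theta+t}\le e^{Ct}\Delta_{T_\theta}\to0$ for each $t$. Assign every neuron to its nearest point of $\mathcal Z$, splitting ties evenly. By symmetry the sixteen blocks have equal mass, so at all times
$$\big|f_t(x)-N_t\Phi(x)/32\big|\le\Delta_t\|x\|. \tag{D.2}$$
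The total mass obeys $\dot N_t=2\,\mathbb E[r_tf_t]=\Gamma(N_t)+O(\Delta_t)$, where
$$\Gamma(N)=4\,\mathbb E\left[\frac{Ny\Phi/32}{1+e^{Ny\Phi/32}}\right].$$
The function $\Gamma$ is Lipschitz, and it is positive on $(0,\infty)$ by Lemma 5. By Grönwall's inequality, $N_{T_\theta+t}$ converges to the solution $N(t)$ of $\dot N=\Gamma(N)$ with $N(0)=n_0$. This solution increases to infinity. Together with $\Delta_{T_\theta+t}\to0$, this proves the convergence to sixteen equal blocks.

**Conclusion.** By (D.2), $L(f_{T_\theta+t})\to\mathbb E\,\ell(N(t)\,y\Phi/32)$ as $\theta\to0$. By dominated convergence and Lemma 5, this tends to $\ell(0)\,\mathbb P(\Phi=0)=\ell(0)/3$ as $t\to\infty$. ∎
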